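# Structured Reservoirs as Temporal Feature Spaces: Convergence to the Recurrent Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large recurrent networks with dense random weights are costly to store and to run. Structured reservoir computing replaces the dense coupling by a short product of Hadamard and random sign matrices. Dong, Ohana, Rafayelyan and Krzakala observed numerically that such reservoirs define the same kernel on time series as Gaussian ones. We prove this for the reservoir as it is used in practice, with the same signs at every time step. We show that: **(1)** With two or more Hadamard–sign blocks and any Lipschitz activation, the temporal kernel converges to the Gaussian recurrent kernel at a polynomial rate in the dimension $n$. The bound covers all times for contractive dynamics, polynomially many steps at the edge of stability, and logarithmically many steps beyond it; **(2)** For smooth activations and a fixed horizon, the error is $n^{-1/2+o(1)}$, and this exponent is optimal; **(3)** A single block does not suffice.

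## 1 Introduction

A reservoir computer feeds a time series into a fixed recurrent network and trains only a linear readout from the state [12]. Tiňo [18] proposed to analyze such a network as a feature map. The state represents the input history, inner products of states define a temporal kernel, and couplings are compared through the kernels they produce. For linear dynamics, he found that very different i.i.d. couplings give essentially the same kernel, whereas symmetric and cyclic couplings give different ones. Structure in the coupling can thus change what a readout is able to learn.

For non-linear reservoirs with dense Gaussian weights, the limiting kernel is the *recurrent kernel* of Hermans and Schrauwen [11]. Dong et al. [7] bounded the speed of convergence to it, assuming that the weights are redrawn at every step. Convergence with fixed weights, over a fixed horizon, follows from tensor programs, both for Gaussian [21] and for other independent entries [10].

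To avoid the quadratic cost of a dense coupling, Dong et al. also introduced *structured reservoir computing*. Here the coupling is $HD_3HD_2HD_1$, where $H$ is a Hadamard matrix and the $D_b$ are diagonal matrices of random signs. The product comes from fast embeddings, hashing and random features [1, 2, 22]. With the Walsh–Hadamard transform, one step costs $O(n\log n)$ operations. The construction is in current use, for example in reinforcement learning [20].

Simulations indicate that structured reservoirs converge to the recurrent kernel [7] (see also [6]), but to our knowledge there has been no proof. Results on structured random features do not apply, since they need the vector being transformed to be independent of the signs. Recent kernel limits based on free probability [14] concern linear recurrences with a non-linear output map.

The closest rigorous results concern universality of approximate message passing, by Dudeja, Lu and Sen [8] and by Wang, Zhong and Fan [19]. They allow certain randomly signed Hadamard-type matrices to be reused. They are, however, limit theorems for a fixed number of specially corrected iterations, and they give no rate.

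In this contribution we prove convergence for structured reservoirs, with error bounds that remain useful over long horizons. Following [18], we study the Gram matrix of the states. An orthogonal coupling preserves this matrix exactly, so it remains to show that nothing else about the past affects the next kernel value.

Several of our tools are borrowed. Walsh expansions were applied to iterations of matrices with independent entries by Jones and Pesenti [13]. Our Gaussian approximation uses integration by parts for random signs [15] and Tikhomirov's differential equation [17], in the spirit of Chatterjee's treatment of local fields [4]. The moment count in section 5 is of the kind used in fluctuation averaging [9].

Section 2 introduces the model and the main intuition. Section 3 studies one block acting on a vector that depends on the signs of that block. Sections 4 and 5 treat Lipschitz and smooth activations, respectively. Section 6 gives examples, and section 7 concludes.

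## 2 Preliminary concepts and intuitions

Consider $N$ reservoir units and inputs $u(t)\in\mathbb R^m$ with $|u(t)|\le R$. Here $|\cdot|$ is the Euclidean norm, or the Frobenius norm of a matrix. Let $N+m\le n\le 4N$, and let $H$ be any orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$. The coupling is
$$W=HD_B\cdots HD_1,\qquad D_b=\mathrm{diag}(\varepsilon_{b,1},\dots,\varepsilon_{b,n}),$$
with independent uniform signs that are drawn once. Unless stated otherwise, $B\ge2$.

Given a gain $\sigma>0$ and an $L$-Lipschitz activation $f$, the state evolves from $x(0)=0$ by
$$z(t)=W\big(\sigma\sqrt{n/N}\;x(t-1),\ \sqrt n\,u(t),\ 0\big),\qquad x_i(t)=f(z_i(t)),\quad i\le N.\tag{1}$$

Drive the same reservoir with a second stream $u'$, obtaining $z'$ and $x'$. Let $G(t)$ be the $2\times2$ Gram matrix of $x(t),x'(t)$ divided by $N$. Its entry $G_{12}(t)$ is the temporal kernel evaluated on the two streams.

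Let $U(t)$ be the Gram matrix of $u(t),u'(t)$. The recurrent kernel is defined by $K(0)=0$ and
$$K(t)=\Psi\big(\sigma^2K(t-1)+U(t)\big),\qquad \Psi(\Sigma)=\mathbb E\,f(\zeta)f(\zeta)^\top,\quad\zeta\sim\mathcal N(0,\Sigma).\tag{2}$$

We put
$$\kappa=\sigma L\sqrt{n/N},\qquad A_t=1+\kappa+\dots+\kappa^{t-1}.$$
The state update is $\kappa$-Lipschitz. Constants $C$ may change from line to line. Unless stated otherwise, they depend only on $\sigma,f,B,R$.

Since $W$ is orthogonal, the Gram matrix of $z(t),z'(t)$ divided by $n$ is exactly
$$\Sigma(t)=\sigma^2G(t-1)+U(t).\tag{3}$$
We therefore want the pairs $(z_i(t),z_i'(t))$ to be distributed like a Gaussian sample with covariance $\Sigma(t)$. With fresh signs this would be a central limit theorem. With reused signs, the vector $y$ entering $HD_b$ already depends on $D_b$. If $y_j$ contained a multiple of $\varepsilon_{b,j}$, the block would cancel that sign. We will measure this *self-influence* and show that it accumulates slowly.

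### 2.1 Calculus on the signs

The signs $\varepsilon_{1,j}$ with $j>N$ only multiply inputs or zeros. We call them *frozen*, and we call all other signs *live*. The frozen signs enter through
$$c(t)=HD_1\big(0,\sqrt n\,u(t),0\big).$$
Each $c_i(t)$ is a Rademacher sum of variance at most $R^2$. Its moments are therefore bounded, and $\mathbb E c_i(t)^4\le3R^4$.

For a live index $q=(b,j)$, let $F^{\oplus q}$ be the random variable $F$ with $\varepsilon_q$ flipped, and put
$$\partial_qF=\varepsilon_q(F-F^{\oplus q})/2.$$
For frozen $q$, put $\partial_q=0$. The derivatives commute, and for live $q$,
$$\partial_q(FF')=F\,\partial_qF'+F'^{\oplus q}\,\partial_qF,\qquad \mathbb E[\varepsilon_qFF']=\mathbb E[F\,\partial_qF'+F'\,\partial_qF].\tag{4}$$
Both identities follow by writing $F$ and $F'$ as affine functions of $\varepsilon_q$.

A *field* is an $\mathbb R^n$-valued function $y$ of the signs. Define
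$$\|y\|^2=\frac1n\mathbb E|y|^2,\qquad \|\nabla y\|^2=\sum_q\|\partial_qy\|^2,$$
$$(\alpha_by)_j=\partial_{b,j}\,y_j,\qquad \omega(y)=\max_b\|\alpha_by\|.$$
The number $\omega(y)$ is the self-influence of $y$.

From now on, a field entering block 1 is assumed to vanish on coordinates $j>N$, and the input is added separately as $c(t)$. Derivatives in the signs of other blocks commute with $HD_b$. For its own signs,
$$\partial_{b,j}(HD_by)=H\big(D_b\,\partial_{b,j}y+(y_j-2\varepsilon_{b,j}\partial_{b,j}y_j)e_j\big).\tag{5}$$
The norm of this vector is at most $|y_j|+|\partial_{b,j}y|$.

We use Walsh expansions $F=\sum_S\hat F(S)\prod_{q\in S}\varepsilon_q$ in the live signs, conditionally on the frozen ones. The noise operator $P_\tau$ multiplies $\hat F(S)$ by $e^{-|S|/\tau}$ (see [5]). It averages $F$ over random sign flips, so it preserves norm bounds that hold everywhere and contracts every $L^p$ norm. Comparing coefficients gives
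$$\partial_qP_\tau=e^{-1/\tau}P_\tau\partial_q,\qquad \|y-P_\tau y\|^2\le\frac{\|\nabla y\|^2}{\tau},\qquad\|\nabla P_\tau y\|^2\le\tau\|y\|^2.\tag{6}$$

## 3 A single block acting on sign-dependent states

No independence between the field and the block is assumed in this section.

### 3.1 Self-influence

**Theorem 3.1.** *For every field $y$ entering block $b$,*
$$\omega(HD_by)\le\omega(y)+n^{-1/4}\big(\|y\|^2+\|\nabla y\|^2\big)^{1/2}.$$

*Proof:* Write $D_by=\tilde y+\alpha_by$, where $\tilde y_j$ is $\varepsilon_{b,j}$ times the average of $y_j$ over $\varepsilon_{b,j}$. Each $\alpha_{b'}$ is a contraction for $\|\cdot\|$, so
$$\|\alpha_{b'}H\alpha_by\|\le\omega(y).$$

The remaining part $w=H\tilde y$ has Walsh coefficients
$$\hat w_i(S)=\sum_{j:(b,j)\in S}H_{ij}\,\hat y_j\big(S\setminus\{(b,j)\}\big).$$
Put $e(S)=\sum_{j:(b,j)\in S}\hat y_j(S\setminus\{(b,j)\})^2$. Orthogonality gives $\sum_i\hat w_i(S)^2=e(S)$. The Cauchy–Schwarz inequality gives $\hat w_i(S)^2\le|S|e(S)/n$.

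The operator $\alpha_{b'}$ retains $\hat w_i(S)$ only when $(b',i)\in S$, which happens for at most $|S|$ values of $i$. Hence
$$\|\alpha_{b'}w\|^2\le\frac1n\,\mathbb E\sum_S\min\Big(1,\frac{|S|^2}{n}\Big)e(S)\le\frac1{n^{3/2}}\,\mathbb E\sum_S|S|\,e(S)\le\frac{\|y\|^2+\|\nabla y\|^2}{\sqrt n}.$$
The triangle inequality completes the proof. $\square$

The coefficient of $\omega(y)$ is exactly one. Self-influence is therefore amplified no faster than an ordinary perturbation of the state. This is what makes long horizons accessible.

### 3.2 Spreading over coordinates

The next estimate will show that neither the states nor their derivatives concentrate on a few coordinates.

**Theorem 3.2.** *Let $Z=HD_by$ and $Q^2=\sum_j|\partial_{b,j}Z|^2$. Suppose that $|y_j|\le\mu$ and $|\partial_{b,j}Z_i|\le\mu$ everywhere, for all $i,j$. Then for every $\lambda>0$,*
$$\mathbb E\sum_iZ_i^2\min(Z_i^2,\lambda^2)\le2\lambda^2\,\mathbb E\big[|y||\alpha_by|\big]+\frac{36}{n}\mathbb E\big[|y|^2Q^2\big]+\frac{48\mu^2}{\sqrt n}\mathbb EQ^2.$$

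*Proof:* Write $\partial_j=\partial_{b,j}$. Put $g(z)=z\min(z^2,\lambda^2)$, $p_i=\min(Z_i^2,\lambda^2)$ and $S=\sum_iZ_ig(Z_i)$. By (4),
$$\mathbb ES=\mathbb E\langle\alpha_by,H^\top g(Z)\rangle+\sum_{i,j}H_{ij}\,\mathbb E[y_j\,\partial_jg(Z_i)].$$
The first term is at most $\lambda^2\mathbb E[|y||\alpha_by|]$.

Since $|g'(z)|\le3\min(z^2,\lambda^2)$ almost everywhere,
$$|\partial_jg(Z_i)|\le3|\partial_jZ_i|\big(2p_i+8|\partial_jZ_i|^2\big).$$
Using $\sum_ip_i^2\le S$, we bound the second term by
$$n^{-1/2}\,\mathbb E\big[6|y|Q\sqrt S+24\mu^2Q^2\big].$$
Finally, $6n^{-1/2}|y|Q\sqrt S\le S/2+18|y|^2Q^2/n$. Rearranging gives the claim. $\square$

### 3.3 Gaussian approximation

For $z\in\mathbb R^n$, define
$$\Delta(z)=\frac1N\sum_{i\le N}e^{\mathrm iz_i}-e^{-|z|^2/(2n)}.$$
This function is $3n^{-1/2}$-Lipschitz. In this subsection, $\varepsilon_j$ and $\partial_j$ refer to the last block, all of whose signs are live.

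**Theorem 3.3.** *Let $a$ be a field and $z=HD_Ba$. Let $\Gamma$ be the operator norm of the matrix $(\partial_jz_i)_{i,j}$, and put*
$$\Lambda=1+\max_j\big(|a_j|+|\partial_ja|\big),$$
$$\beta^2=\frac1n\sum_k(\partial_ka_k)^2+\frac1n\sum_{j,k}(\partial_j\partial_ka_k)^2+\frac1n\sum_{j,k}(\partial_ja_k)^4.$$
*Then, with an absolute constant $C$,*
$$\mathbb E|\Delta(z)|^2\le C\,\mathbb E\Big[\Lambda^7\Big(\beta^2+\frac{1+\Gamma}{n}\Big)\Big].$$

*Proof:* Put $v=|a|^2/n$. For $s\in[0,1]$, let $g_i=e^{\mathrm isz_i}\mathbf 1_{i\le N}$ and
$$T=T_s=\frac1n\sum_i(z_i-\mathrm isv)g_i.$$
The function $\varphi(s)=N^{-1}\sum_ig_i$ satisfies $\varphi(0)=1$ and $\varphi'=-sv\varphi+\mathrm i(n/N)T_s$. Therefore
$$|\Delta(z)|\le4\int_0^1|T_s|\,ds,$$
and it suffices to bound $\mathbb E|T|^2$ for each $s$.

*First integration by parts.* Let $w=H^\top g$ and $\Phi=\mathrm isH^\top\mathrm{diag}(g)H$. Then $|w|\le\sqrt n$ and $\|\Phi\|_{\rm op}\le1$. Because $H_{ij}^2=1/n$,
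$$nT=\sum_j\varepsilon_ja_jw_j-\sum_ja_j^2\Phi_{jj}.\tag{7}$$

By (5), $|\partial_jz|\le\Lambda$. Taylor's formula gives $|\partial_jg_i-\mathrm isg_i\partial_jz_i|\le(\partial_jz_i)^2$. Using (5) again,
$$\partial_jw_j=\sum_k\Phi_{jk}\varepsilon_k\partial_ja_k+\Phi_{jj}(a_j-2\varepsilon_j\partial_ja_j)+O(\Lambda^2n^{-1/2}).$$
Also $|w_j^{\oplus j}|\le|w_j|+2\Lambda$.

Define vectors $V_k=(a_j\partial_ja_k)_j$ and numbers $X_k=\sum_j\Phi_{jk}V_{kj}$. The product rule and the Cauchy–Schwarz inequality yield
$$\sum_j\partial_j(a_jw_j)-\sum_ja_j^2\Phi_{jj}=\sum_k\varepsilon_kX_k+O\big(n\Lambda\beta+\sqrt n\,\Lambda^3\big).\tag{8}$$

*Second integration by parts.* The sum on the right of (8) would vanish for fresh signs. To control it, note that $|X_k|\le|V_k|$ and $\sum_k|V_k|^2\le n\Lambda^4$.

The $k$-th column of $\partial_k\Phi$ has norm at most $n^{-1/2}|\partial_kg|\le n^{-1/2}\Lambda$. Consequently,
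$$|\partial_kX_k|\le n^{-1/2}\Lambda|V_k|+|\partial_kV_k|.$$
Moreover,
$$\partial_kV_{kj}=\partial_ja_k\,\partial_ka_j+a_j^{\oplus k}\,\partial_k\partial_ja_k,\qquad|a_j^{\oplus k}|\le3\Lambda.$$
Since $\sum_{j,k}(\partial_ja_k)^2(\partial_ka_j)^2\le\sum_{j,k}(\partial_ja_k)^4$, we obtain
$$\sum_k|\partial_kX_k|\le\sqrt n\,\Lambda^3+4n\Lambda\beta.$$

Multiply (7) by $\bar T$ and take expectations. Apply (4), substitute (8), and apply (4) to the terms $\varepsilon_kX_k\bar T$. This gives
$$n\,\mathbb E|T|^2\le\mathbb E\sum_j|\partial_jT|\big(|a_jw_j|+|X_j|\big)+C\,\mathbb E\big[|T|(n\Lambda\beta+\sqrt n\Lambda^3)\big].$$
Write $|\partial T|^2=\sum_j|\partial_jT|^2$. By the Cauchy–Schwarz and Young inequalities,
$$\mathbb E|T|^2\le C\,\mathbb E\big[\Lambda^2n^{-1/2}|\partial T|+\Lambda^2\beta^2+\Lambda^6/n\big].\tag{9}$$

*The gradient of $T$.* Consider an average $Y=n^{-1}\sum_ih_i(z_i)$ with $|h_i'(r)|,|h_i''(r)|\le2(1+|r|)$. Taylor's formula gives
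$$\Big|\partial_jY-\frac1n\sum_ih_i'(z_i)\partial_jz_i\Big|\le\frac Cn\Big(\Lambda^3+\Lambda\Big(\sum_iz_i^2(\partial_jz_i)^2\Big)^{1/2}\Big).$$
Every row of $(\partial_jz_i)$ has norm at most $\Gamma$, and $|z|\le\Lambda\sqrt n$. Hence
$$|\partial Y|\le C\Lambda^3(1+\Gamma)n^{-1/2}.$$

We have $T=Y_1-\mathrm isY_2Y_3$ for three such averages, where $Y_2=v\le\Lambda^2$ and $|Y_3|\le1$ everywhere. Thus $|\partial T|\le C\Lambda^5(1+\Gamma)n^{-1/2}$. Substituting in (9) completes the proof. $\square$

## 4 Structured coupling $W$ with Lipschitz activation

### 4.1 The clipped system

To apply section 3, we first bound the coordinates. For $M\ge1$, let $\chi$ clip each coordinate to $[-M,M]$. At time $t$, the clipped system computes
$$z^b=HD_by^{b-1}+\mathbf 1_{b=1}\,c(t),\qquad y^b=\chi(z^b),\qquad b=1,\dots,B.$$
It starts from $y^0(1)=0$ and passes on
$$y^0_i(t+1)=\sigma\sqrt{n/N}\,f(y^B_i(t))\,\mathbf 1_{i\le N}.$$
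For $M=\infty$ this is system (1).

**Theorem 4.1.** *Let $1\le M\le n^{1/8}$ and $A=A_t$. Every field $y$ among the $y^b,z^b$ computed up to time $t$ satisfies, for all values of the signs,*
$$|y|\le CA\sqrt n,\qquad\max_q|\partial_qy|\le CMA,\qquad\sum_q|\partial_qy|^2\le CA^4n.\tag{10}$$
*Furthermore,*
$$\omega(y)\le CA^3n^{-1/4},\tag{11}$$
*and the unclipped vector $z(t)$ of (1) satisfies*
$$\|z(t)-z^B(t)\|+\|z(t)-y^B(t)\|\le CA^4/M.\tag{12}$$

*Proof:* We have $|y^B(t)|\le|y^0(t)|+R\sqrt n$ and $|y^0(t+1)|\le\sigma|f(0)|\sqrt n+\kappa|y^B(t)|$. This proves the first bound in (10), also for $M=\infty$.

Flipping a live sign $\varepsilon_{b,j}$ inserts at time $s$ a perturbation of norm $2|y_j^{b-1}(s)|$, evaluated on the unflipped run. Blocks and clipping do not expand perturbations. Passing to the next time step expands them by at most $\kappa$. For a field computed at time $t'\le t$, it follows that
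$$|\partial_{b,j}y|\le\sum_{s\le t'}\kappa^{t'-s}|y_j^{b-1}(s)|.$$
The second bound in (10) follows from $|y_j^{b-1}(s)|\le CM$. The third follows from Minkowski's inequality and the first bound.

By Theorem 3.1 and (10), each block adds at most $CA^2n^{-1/4}$ to $\omega$. Adding $c(t)$ and clipping do not increase $\omega$, and passing to the next time step multiplies it by at most $\kappa$. Summation gives (11).

Now apply Theorem 3.2 to $Z=HD_by^{b-1}$, with $\lambda=M$ and $\mu=CMA$:
$$\frac1n\mathbb E\sum_iZ_i^2\min(Z_i^2,M^2)\le C\big(M^2A^4n^{-1/4}+A^6+M^2A^6n^{-1/2}\big)\le CA^6.$$
The clipping error in coordinate $i$ is at most $(|Z_i|-M/2)_++(|c_i|-M/2)_+$. Its square is at most
$$8M^{-2}\big(Z_i^2\min(Z_i^2,M^2)+c_i^4\big).$$
Each clipping therefore inserts an error of norm at most $CA^3/M$. Propagating these errors as above proves (12). $\square$

### 4.2 Distribution of the pre-activations

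A Lipschitz activation gives no direct control of the second derivatives in Theorem 3.3. We obtain such control by smoothing in the signs. Below, $\Pi$ denotes any factor $C(MA)^k$ with an absolute exponent $k$.

**Theorem 4.2.** *For $1\le M\le n^{1/8}$, $A=A_t$ and $\theta\in\mathbb R^2$,*
$$\mathbb E\big|\Delta\big(\theta_1z(t)+\theta_2z'(t)\big)\big|\le(1+|\theta|)^6\big(\Pi n^{-1/32}+CA^4/M\big).$$

*Proof:* Work at time $t$ in the clipped system, and write $\partial_j=\partial_{B,j}$. Put
$$\tau=n^{1/16},\qquad\tau'=n^{1/8},\qquad a=P_\tau y^{B-1},\qquad h=P_{\tau'}y^{B-2}.$$
We bound $\mathbb E\beta^2$ for the field $a$. By (6) and (11), its first two terms total at most
$$(1+\tau)\,\omega(y^{B-1})^2\le\Pi n^{-1/16}.$$

For the third term, split $y^{B-1}=p+r$, where
$$p=\chi\big(HD_{B-1}h+\mathbf 1_{B=2}\,c(t)\big).$$
By (6) and (10), $\|r\|^2\le\|y^{B-2}-h\|^2\le\Pi/\tau'$. Also $|r_k|\le2M$. Thus
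$$\frac1n\sum_{j,k}\mathbb E(\partial_jP_\tau r_k)^4\le4M^2\tau\|r\|^2\le\Pi n^{-1/16}.\tag{13}$$

To treat $p$, put $Z^{(j)}=HD_{B-1}\partial_jh$. The blocks $B-1$ and $B$ have different signs, so $|\partial_jp_k|\le|Z^{(j)}_k|$.

By (10), $|\partial_jh|\le CMA$ everywhere. We can therefore apply Theorem 3.2 to the field $\partial_jh$ with $\lambda=\mu=CMA$. Its left side is then $\mathbb E\sum_k(Z^{(j)}_k)^4$. Denote the corresponding $Q$ by $Q_j$. Equations (5), (6), (10) and (11) give
$$\frac1n\sum_j\mathbb E|\alpha_{B-1}\partial_jh|^2\le\|\nabla\alpha_{B-1}h\|^2\le\tau'\omega(y^{B-2})^2\le\Pi n^{-3/8},$$
$$\frac1n\sum_j\mathbb EQ_j^2\le2(1+\tau')\|\nabla y^{B-2}\|^2\le\Pi n^{1/8}.$$
Averaging Theorem 3.2 over $j$ yields
$$\frac1n\sum_{j,k}\mathbb E(\partial_jp_k)^4\le\Pi n^{-3/16}.$$
The same bound holds for $P_\tau p$. Together with (13), this proves $\mathbb E\beta^2\le\Pi n^{-1/16}$.

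Construct $a'$ in the same way from the second stream. For the field $\theta_1a+\theta_2a'$, we have $\Lambda\le CMA(1+|\theta|)$ and $\Gamma\le\sqrt n\Lambda$ everywhere, and $\mathbb E\beta^2\le\Pi(1+|\theta|)^4n^{-1/16}$. Theorem 3.3 gives
$$\mathbb E\big|\Delta\big(HD_B(\theta_1a+\theta_2a')\big)\big|\le\Pi(1+|\theta|)^6n^{-1/32}.$$

Finally, (6) and (12) give $\|HD_Ba-z(t)\|\le\Pi n^{-1/32}+CA^4/M$, and likewise for $a'$. The Lipschitz property of $\Delta$ completes the proof. $\square$

### 4.3 Convergence of the temporal kernel

**Theorem 4.3.** *There is an absolute constant $\gamma>0$ with the following property. Consider system (1) with $B\ge2$ and a Lipschitz activation. For all $n$, all $t\ge1$ and any two input streams bounded by $R$,*
$$\mathbb E\,|G(t)-K(t)|\le C\,A_t^3\,n^{-\gamma}.$$

*Proof:* Put $A=A_t$. We may assume that $n$ exceeds an absolute constant, since $|G(t)|,|K(t)|\le CA^2$.

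*The error in one step.* Let $2\le\rho\le n^{1/8}$. Multiply $f$ by a cutoff that equals one on $[-2\rho,2\rho]$ and vanishes outside $[-3\rho,3\rho]$. Then convolve with a smooth bump of width $1/\rho$. The resulting function $f_\rho$ satisfies
$$|f(r)-f_\rho(r)|\le\frac C\rho+C|r|\mathbf 1_{|r|>\rho},\qquad\int|\hat f_\rho(\xi)|(1+|\xi|)^6\,d\xi\le C\rho^{10}.$$
Here $\hat f_\rho$ is the Fourier transform. The second bound holds because $f_\rho$ and its eighth derivative have $L^1$ norm at most $C\rho^{10}$.

By (12) with $M=\rho/2$, the field $(|z_i(t)|-\rho/2)_+$ has norm at most $CA^4/\rho$. Replacing $f$ by $f_\rho$ in the last step therefore changes $G(t)$ by at most $CA^5/\rho$ in expectation. The same holds for $\Psi(\Sigma(t))$, since $|\Sigma(t)|\le CA^2$.

By (3), $\Delta(\theta_1z(t)+\theta_2z'(t))$ is the difference between two characteristic functions at $\theta$: that of the empirical law of the pairs $(z_i(t),z_i'(t))$, $i\le N$, and that of $\mathcal N(0,\Sigma(t))$. Fourier inversion in both factors $f_\rho$, followed by Theorem 4.2, gives
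$$\mathbb E|G(t)-\Psi(\Sigma(t))|\le CA^5/\rho+C\rho^{20}\big(\Pi n^{-1/32}+A^4/M\big).$$
Take $M=\rho^{21}$ and $\rho=n^{c_0}$, with $c_0>0$ a sufficiently small absolute constant. For an absolute $k_0$ we obtain
$$\mathbb E|G(t)-\Psi(\Sigma(t))|\le CA^{k_0}n^{-c_0}.\tag{14}$$

*Accumulation over time.* For positive semi-definite matrices, let
$$d(\Sigma,\Sigma')=\inf\big(\mathbb E|\xi-\xi'|^2\big)^{1/2},$$
where $\xi,\xi'$ range over random vectors with second moment matrices $\Sigma,\Sigma'$. Only joint second moments matter, so the pair may be taken centered and jointly Gaussian. This is the Bures–Wasserstein metric [3].

Applying $f$ to a Gaussian pair shows that $\Psi$ is $L$-Lipschitz for $d$. Scaling a pair and adding a common independent Gaussian vector shows that $G\mapsto\sigma^2G+U$ is $\sigma$-Lipschitz.

The Powers–Størmer inequality [16] bounds $|\Sigma^{1/2}-\Sigma'^{1/2}|^2$ by the trace norm of $\Sigma-\Sigma'$. Together with the Cauchy–Schwarz inequality, it gives, in dimension two,
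$$d(\Sigma,\Sigma')^2\le2|\Sigma-\Sigma'|,\qquad|\Sigma-\Sigma'|\le\big(\sqrt{\mathrm{tr}\,\Sigma}+\sqrt{\mathrm{tr}\,\Sigma'}\big)\,d(\Sigma,\Sigma').$$
Since $\sigma L\le\kappa$,
$$d(G(t),K(t))\le\kappa\,d(G(t-1),K(t-1))+\sqrt{2|G(t)-\Psi(\Sigma(t))|}.$$

Summing and using (14), we find absolute constants $k\ge3$ and $c>0$ such that
$$\mathbb E|G(t)-K(t)|\le C\min(A^2,A^kn^{-c})\le CA^3n^{-c/(k-2)}.\qquad\square$$

Theorem 4.3 covers three regimes. If $\kappa\le\kappa_0<1$, the error is $O(n^{-\gamma})$ at all times. At the edge of stability, $\kappa=1$, it tends to zero for all $t\le n^{\gamma/4}$. For $\kappa>1$, it tends to zero up to a small multiple of $\log n$ steps.

In the contractive regime, a single draw of the signs serves all time series at once.

**Corollary 4.4.** *If $\kappa\le\kappa_0<1$, then*
$$\mathbb E\sup_{t,u,u'}|G(t)-K(t)|\le C\exp\big(-c\sqrt{(\log n)/m}\big).$$
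*The supremum runs over all times and all streams bounded by $R$. The constants $c,C>0$ may also depend on $\kappa_0$.*

*Proof:* Let $0<\eta<1/2$ and $\ell=\lceil\log\eta/\log\kappa_0\rceil$. If $t>\ell$, restarting from zero at time $t-\ell$ changes $G(t)$ and $K(t)$ by at most $C\eta$. So does moving every input by at most $\eta$. For $G$, this follows from contraction of (1). For $K$, it follows from contraction in $d$, realizing $U$ as the covariance of $(\langle g,u\rangle,\langle g,u'\rangle)$ for a standard Gaussian vector $g$.

It is thus enough to consider at most $\ell(1+2R/\eta)^{2m\ell}$ pairs of streams. By Theorem 4.3, the expected supremum is at most
$$C\eta+Ce^{Cm\log^2(1/\eta)}n^{-\gamma}.$$
Choose $\log(1/\eta)=c\sqrt{(\log n)/m}$ with $c$ small. If this gives $\eta\ge1/2$, the claim is trivial. $\square$

## 5 Structured coupling $W$ with smooth activation

Assume now that $f$ is smooth and that each of its derivatives of order at least one is bounded. Examples are $\tanh$, $\mathrm{erf}$, $\cos$ and softplus. The horizon $t$ is fixed, and constants in this section may depend on it.

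For a set $S$ of live indices, put $\partial_S=\prod_{q\in S}\partial_q$. Call a family of random variables *regular* if, for every $p\ge1$ and every $S$ (including the empty set),
$$\|\partial_SF\|_{L^p}\le C_{p,|S|}\,n^{-|S|/2},$$
uniformly in $n$ and over the family.

**Theorem 5.1.** *The coordinates of all fields of the unclipped system up to time $t$ form a regular family, uniformly over inputs bounded by $R$.*

*Proof:* The variables $c_i(s)$ are regular. Sums and products of two regular variables are regular by (4) and Hölder's inequality. Two operations remain.

*Activation.* Let $F$ be regular. The moments of $f(F)$ are bounded because $f$ is Lipschitz. For $S\ne\emptyset$, extend $F$ multilinearly in the signs of $S$ to $[-1,1]^S$. Then $\partial_Sf(F)$ is the average over this cube of the ordinary mixed derivative of $f(F)$.

By the chain rule, that derivative is a sum, over partitions $S=I_1\cup\dots\cup I_k$, of terms
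$$f^{(k)}(F)\prod_l\partial_{I_l}F.$$
Each $|\partial_{I_l}F|$ is bounded by its maximum over the $2^{|S|}$ vertices. Hölder's inequality now shows that $f(F)$ is regular.

*A block.* Let the $y_j$ be regular, let $z_i=\sum_jH_{ij}\varepsilon_{b,j}y_j$, and let $|S|=r$. In $\partial_Sz_i$, at most $r$ terms have $(b,j)\in S$. Each has $L^p$ norm $O(n^{-1/2}n^{-(r-1)/2})$.

The other terms sum to $n^{-r/2}\sum_jH_{ij}\varepsilon_{b,j}Y_j$, where the variables $Y_j=n^{r/2}\partial_Sy_j$ are regular. For even $p$,
$$\mathbb E\Big(\sum_jH_{ij}\varepsilon_{b,j}Y_j\Big)^p\le n^{-p/2}\sum_{j_1,\dots,j_p}\Big|\mathbb E\prod_{l=1}^p\varepsilon_{b,j_l}Y_{j_l}\Big|.$$

Suppose that a tuple has $o$ distinct indices of odd multiplicity and $e$ of even multiplicity, so that $o+2e\le p$. Its expectation equals $\mathbb E\,\partial_I\prod_lY_{j_l}$, where $I$ consists of the $o$ signs of odd multiplicity. This is $O(n^{-o/2})$ by regularity of products. There are $O(n^{o+e})$ such tuples, so they contribute
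$$O\big(n^{(o+2e-p)/2}\big)=O(1).$$
Thus $z_i$ is regular. Induction over the finitely many operations completes the proof. $\square$

**Theorem 5.2.** *Let $B\ge2$ and let $f$ be smooth as above. For every $t$ and $\delta>0$, and any two input streams bounded by $R$,*
$$\mathbb E\,|G(t)-K(t)|\le C_{t,\delta}\,n^{-1/2+\delta}.$$

*Proof:* Write $X\prec1$ if $\|X\|_{L^p}=O(n^{\delta'})$ for all $p\ge1$ and $\delta'>0$. Apply Theorem 3.3 to the unclipped field $a=y^{B-1}$. By Theorem 5.1, $n\beta^2\prec1$. Also $\Lambda\prec1$, since a maximum over $n$ indices costs a factor $n^{1/p}$ in $L^p$.

To bound $\Gamma$, put $J(y)=(\partial_{B,j}y_i)_{i,j}$ and follow this matrix through the system. A block $b\ne B$ multiplies it by an orthogonal matrix. By (5), block $B$ also adds
$$H\,\mathrm{diag}\big(y_j-2\varepsilon_{B,j}\partial_{B,j}y_j\big),$$
whose operator norm is $\prec1$. The activation gives
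$$J(f(z))=\mathrm{diag}(f'(z))J(z)+E,\qquad|E_{ij}|\le C(\partial_{B,j}z_i)^2,$$
and $|E|\prec1$ by regularity. Induction yields $\Gamma\prec1$.

Applying Theorem 3.3 to linear combinations of the two runs, we get, for every $\delta'>0$,
$$\mathbb E\big|\Delta(\theta_1z(t)+\theta_2z'(t))\big|\le C(1+|\theta|)^6n^{-1/2+\delta'}.$$

Let $f_\rho$ be $f$ times a smooth cutoff at scale $\rho=n^{\delta'}$. Then $\int|\hat f_\rho(\xi)|(1+|\xi|)^6d\xi\le C\rho^2$. All moments of $z_i(t)$ and $z_i'(t)$ are bounded, and $|\Sigma(t)|\le C$. Replacing $f$ by $f_\rho$ therefore costs $O(1/n)$ in expectation, both in $G(t)$ and in $\Psi(\Sigma(t))$. Fourier inversion gives
$$\mathbb E|G(t)-\Psi(\Sigma(t))|\le Cn^{-1/2+5\delta'}.$$

Finally, $\Psi$ is Lipschitz on bounded sets in the matrix norm. Indeed, the derivative of a Gaussian expectation $\mathbb E\psi(\zeta)$ with respect to the covariance is $\frac12\mathbb E\nabla^2\psi(\zeta)$, and here $\nabla^2\psi$ grows at most linearly. Induction over time, with $\delta'=\delta/5$, proves the claim. $\square$

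## 6 Illustrative examples

**Linear reservoirs and their motifs.** Take $f(z)=z$ and $m=1$. The temporal kernel is then a bilinear form in the two streams. Its matrix and eigenvectors are the metric tensor and the motifs of [18]. Equation (2) gives
$$K_{12}(t)=\sum_{k=0}^{t-1}\sigma^{2k}u(t-k)u'(t-k).$$
For $\kappa\le\kappa_0<1$, Corollary 4.4 shows that the metric tensor converges to $\mathrm{diag}(1,\sigma^2,\sigma^4,\dots)$ in expected operator norm, uniformly in the horizon. This is the tensor that [18] obtains for i.i.d. couplings of spectral radius $\sigma$. Each limiting motif picks out one past input.

**One block is not enough.** Take $B=1$, $m=1$, $f=\cos$ and $u(1)=\pi$. Every $z_i(1)$ equals $\pm\pi$, so $G_{11}(1)=1$ for all $n$. In contrast, $K_{11}(1)=(1+e^{-2\pi^2})/2$. The assumption $B\ge2$ is therefore sharp.

**The exponent $1/2$ is optimal.** Take any $B\ge2$, with $m=1$, $N=n-1$, $f(z)=1+z$ and $u(1)=1$. Put $S=\sum_{i\le N}z_i(1)$. Then $K_{11}(1)=2$ and
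$$G_{11}(1)=2+\frac{2S+1-z_n(1)^2}{N}.$$

At time 1, the field entering the last block is independent of that block. Its coordinates have second moment 1 and fourth moment at most 3. Hence $\mathbb ES^2=N$ and $\mathbb ES^4\le9N^2$. Hölder's inequality gives $\mathbb E|S|\ge\sqrt N/3$. Since $\mathbb Ez_n(1)^2=1$,
$$\mathbb E|G_{11}(1)-K_{11}(1)|\ge\frac{2}{3\sqrt N}-\frac2N.$$

## 7 Discussion and Conclusion

When a reservoir is viewed as a temporal feature space, a cheap coupling can stand in for a dense one if both produce the same kernel. For Hadamard–sign couplings that stay fixed over time, we have established the following.

1. Two or more blocks reproduce the Gaussian recurrent kernel for every Lipschitz activation, including $\tanh$ and ReLU, and for every Hadamard matrix. One block does not.
2. The error is polynomially small in the dimension. For contractive dynamics the bound is independent of time, and for fixed input dimension the convergence is uniform over all bounded streams.
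3. For smooth activations and a fixed horizon, the error has the optimal exponent $1/2$. This is the exponent obtained in [7] for dense weights redrawn at every step.

The mechanism is visible in Theorem 3.1. Apart from inherited self-influence, a Walsh coefficient of degree $r$ enters the Hadamard transform as a vector with at most $r$ non-zero entries. The transform spreads it over all $n$ coordinates, so very little returns to the coordinates whose signs it depends on.

Several refinements remain open. Our exponent $\gamma$ is small, and we have not shown that the exponent $1/2$ holds uniformly in time. Discontinuous activations are not covered. For $\kappa>1$, the bound extends only to logarithmic horizons, even when the input stabilizes the dynamics. It would also be interesting to know whether the third block used in practice makes the fluctuations of the kernel agree with those of a uniformly random orthogonal coupling.
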